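# Regression with Cost-based Rejection under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regressor with a reject option pays a fixed cost on the instances it declines, so the Bayes risk does not depend on how wild their labels are. Existing error bounds nevertheless need bounded or light-tailed labels everywhere. We ask how many examples are needed when the instances that should be rejected carry arbitrary additional noise, with mean squared error at most $M$ times the rejection cost. We answer this for every class of rejectors, up to logarithmic factors. With $d$-dimensional linear regressors, regret $\varepsilon$ takes
$$v_{\lceil M/\varepsilon\rceil}/\varepsilon^2+d/\varepsilon$$
examples, where $v_k$ is the VC dimension of unions of $k$ rejection regions. Every VC class therefore has minimax rate $n^{-1/2}$ or $n^{-1/3}$. Linear rejectors have the slower rate, and no method that returns a linear rejector is uniformly consistent. With a bounded $q$-th moment, $2\le q\le4$, their rate is $n^{-q/(q+4)}$.

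## 1 Introduction

A reject option lets a model decline an instance at a known cost instead of risking a large error [5]. In regression with the squared loss, the optimal rule predicts the conditional mean and rejects when the conditional variance exceeds the cost [4, 19].

Cheng et al. [4] train a regressor and a rejector jointly with a surrogate loss and prove two quantitative guarantees. Their regret transfer bound needs only a bounded conditional mean squared error. Their estimation error bound, of order $n^{-1/2}$, needs bounded labels and bounded regressors. Later studies give consistency guarantees for other training schemes [14, 15]. Rates for plug-in and testing rules are known for smooth models with light tails [16, 19].

These tail assumptions exclude a main reason for rejecting, which is that hard instances may occasionally have enormous errors. They also look unnecessary, since adding noise to instances that should be rejected changes neither the optimal decisions nor their risk. To our knowledge, it has not been asked whether such noise makes learning harder.

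In this paper, we show that it does, and we determine by how much. Our contributions are as follows:

- We find the sample complexity for every class of rejectors, up to logarithmic factors. It is governed by the VC dimension of $\lceil M/\varepsilon\rceil$-fold unions of rejection regions.
- We give a method that attains it. The method needs no margin condition and no bound on labels, features or regression coefficients. The regression model has to be correct only on accepted instances.
- We show that linear rejectors have rate $n^{-1/3}$, while boxes keep the rate $n^{-1/2}$. We also find the exponent under every moment condition between the second and the fourth.

## 2 Preliminaries

This section recalls the learning problem and introduces the dimension used in our results. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides universal constants unless stated otherwise, and a tilde also hides logarithmic factors. We assume the usual measurability conditions.

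### 2.1 Regression with Cost-based Rejection

A pair $(h,r)$ pays $(h(x)-y)^2$ if $r(x)>0$ and pays the rejection cost otherwise. Its *regret* $\mathrm{Reg}(h,r)$ is its expected loss minus the Bayes risk. A *decision* $f$ at $x$ is either a real prediction or the rejection symbol $\bot$. We write $\mathrm{reg}_x(f)\ge0$ for its conditional excess risk.

We rescale the labels so that the cost is $1$. An instance-dependent cost $0<c(x)\le C$ reduces to this case after dividing labels and regressors by $\sqrt{c(x)}$. Regret upper bounds are then multiplied by at most $C$.

The regressor class $\mathcal H$ is a $d$-dimensional linear space of functions. The rejector class $\mathcal R$ is arbitrary, and $\mathcal C=\{\{x:r(x)\le0\}:r\in\mathcal R\}$ is its family of rejection regions. We assume that $\mathcal C$ contains $\emptyset$ and at least one other set. For a family $\mathcal F$, write $\mathcal F|_J=\{G\cap J:G\in\mathcal F\}$ for its traces on $J$.

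### 2.2 Unions of Rejection Regions

**Definition 1.** For $k\ge1$, let $v_k$ be the VC dimension of $\{C_1\cup\dots\cup C_k:C_t\in\mathcal C\}$.

The sequence $v_k$ is nondecreasing, and Blumer et al. [2, Lemma 3.2.3] give
$$v_{jk}\le 2j\log_2(3j)\,v_k.\tag{1}$$
Its supremum is the 1-centered star number of the acceptance regions [11].

### 2.3 One-sided Guarantees

Our analysis requires that few instances of the optimal rejection region be accepted. Perfect selective classification [6] allows no wrong acceptance at all. Its distribution-free rates depend on the star number [11], which is infinite for linear rejectors. Subgroup selection [17] has a similar goal under noise, for smooth regression functions.

One-sided prediction [8] tolerates some false positives and is governed by the VC dimension. Jiang [13] studies the sample cost of asymmetric abstention losses. In both settings the expensive errors can be seen in the labels. In ours, the sample may contain no sign of them.

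## 3 Rejection with Heavy-tailed Labels

Fix $\kappa\ge3$ and $M\ge2$.

**Definition 2.** A distribution belongs to $\mathcal P$ if there are $h^\star\in\mathcal H$ and $r^\star\in\mathcal R$ such that
$$y=h^\star(x)+\sigma(x)\xi+\zeta,$$
where, given $x$:

1. $\xi$ and $\zeta$ are independent, with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le\kappa$;
2. if $r^\star(x)>0$, then $\sigma^2(x)\le1$ and $\zeta=0$;
3. if $r^\star(x)\le0$, then $\sigma^2(x)\ge1$ and $\mathbb E(h^\star(x)-y)^2\le M$.

The law of $x$ is arbitrary, and the laws of $\xi$ and $\zeta$ may depend on $x$.

With $\zeta=0$, this is an ordinary heteroscedastic model whose Bayes pair lies in $\mathcal H\times\mathcal R$. The corruption $\zeta$ need not be centered, and it is limited only by the moment condition used in the regret transfer bound of [4]. Whatever $\zeta$ is, $(h^\star,r^\star)$ stays optimal, and
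$$\mathrm{reg}_x(\bot)=g(x):=(1-\sigma^2(x))_+ .$$

Some restriction on where corruption occurs is necessary. A noiseless instance cannot be distinguished from one whose variance $M$ comes entirely from very rare outliers, as in [1].

### 3.1 Optimal Sample Complexity

Let $n^\star(\varepsilon)$ be the least sample size at which some randomized learner has expected regret at most $\varepsilon$ on every distribution in $\mathcal P$. The learner may return any pair.

**Theorem 3.** *Let $0<\varepsilon\le1/32$ and $k=\lceil M/\varepsilon\rceil$. For every $\mathcal H$ and $\mathcal R$ as above,*
$$\Omega\Big(\frac{\kappa v_k}{\varepsilon^2}+\frac d\varepsilon\Big)\le n^\star(\varepsilon)\le O\Big(\frac{\kappa v_k}{\varepsilon^2}\log^7\frac{\kappa v_kM}{\varepsilon}+\frac d\varepsilon\Big).$$
*With $O(\log(2/\delta))$ times as many examples, the regret is at most $\varepsilon$ with probability at least $1-\delta$.*

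Theorem 3 is proved in Appendices C and D. Unions appear for the following reason. Suppose that $k$ rejection regions all seem to have variance $1$. Any one of them may hide outliers, so accepting a point in their union costs about $M/k$ on average. While this exceeds $\varepsilon$, the learner has to find and reject the whole union.

The same effect forces the learner to leave the class $\mathcal R$.

**Proposition 4.** *Let $\mathcal R$ be the affine functions on $\mathbb R^p$, with $p\ge2$. At every sample size, a learner that returns a rejector in $\mathcal R$ has worst-case expected regret at least $1/8$.*

The proof is in Appendix D. The proposition applies to every surrogate loss and every way of tuning it.

### 3.2 Learning the Regressor and the Rejector

We first describe a procedure for fixed instances $x_1,\dots,x_n$, and we identify sets of instances with sets of indices. The parameters are an integer $k\ge1$ and a number $0<\lambda\le1/(256\kappa)$. Put
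$$N=\lfloor\log_2n\rfloor+1,\qquad L=\log(4nk),\qquad \eta=\frac1{kN^2},\qquad\beta=200\kappa\lambda .$$

The procedure keeps a *pool* $I$ of indices whose labels are unread, initially $[n]$. To *reveal at rate $\rho$* means to select each index of the pool independently with probability $\rho$, read its label, and remove it from the pool.

For $i\notin S$, let $\Pi$ be the orthogonal projector of $\mathbb R^{S\cup\{i\}}$ onto the restriction of $\mathcal H$. Least squares with rejection at high leverage is the decision
$$\mathrm{LS}_i(S)=\begin{cases}\bot,&\Pi_{ii}>1/2,\\ (1-\Pi_{ii})^{-1}\sum_{j\in S}\Pi_{ij}y_j,&\text{otherwise.}\end{cases}$$
Decisions are scored by their truncated gain:
$$Z_i(\bot)=0,\qquad Z_i(a)=1-\min\{(a-y_i)^2,\,1/(4\lambda)\}.$$

**Step 1 (pilot).** Reveal $S_1$ at rate $1/2$. For each $C\in\mathcal C|_{[n]}$, let $f_i^C=\bot$ if $i\in C$, and $f_i^C=\mathrm{LS}_i(S_1\setminus C)$ otherwise. Reveal $S_2$ at rate $1/2$, and let $\hat f$ be the candidate $f^C$ that maximizes $\sum_{i\in S_2}Z_i(f^C_i)$. The *evidence* carried by a remaining label is
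$$w_i=e^{\lambda Z_i(\hat f_i)}/(1+\lambda\beta).$$

**Step 2 (peeling).** For $K=n,n/2,n/4,\dots$, as long as $K\ge\max\{1,n/k\}$, perform the following round.

1. Let $\mathcal F=\{G\in\mathcal C|_I:|G|\le K\}$. Partition $\bigcup\mathcal F$ into at most $N$ blocks by Lemma 7 below.
2. For a block $J$, a *word* is a possibly empty sequence $\omega=(G_1,\dots,G_t)$ in $\mathcal F|_J$ in which every set has more than $K/(2N)$ elements outside the earlier sets. Write $|\omega|=t$ and $D(\omega)=\bigcup_uG_u$.
3. Reveal $S$ at rate $1/(2N)$. In each block $J$, draw a word with probability proportional to
$$W(\omega)=\eta^{-|\omega|}\prod_{i\in(S\cap J)\setminus D(\omega)}w_i .$$
Reject $D(\omega)$ and remove it from the pool.

Let $D$ be the union of all rejected sets, and let $I'$ be the remaining pool.

**Step 3 (refit).** Reveal $S_3$ at rate $1/2$, and output $\mathrm{LS}_i(S_3)$ for $i\in I'\setminus S_3$.

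The factor $\eta^{-|\omega|}$ rewards each additional rejected set. A set therefore tends to stay accepted only when its labels give evidence in its favor.

To obtain a learner, we use the leave-one-out conversion of [12]. Toss all revealing coins in advance, and call an index *silent* if none of its coins selects it. This has probability at least $1/16$. Given $n-1$ examples and a query $x$, insert $x$ at a uniformly random position, make that position silent, and return the decision there. The same random choices are used for all queries.

## 4 Theoretical Analysis

In this section, we state the guarantees of the three steps and combine them. Subscripts $i$ refer to $x_i$, and $C^\star=\{i:r^\star(x_i)\le0\}$.

### 4.1 Guarantees for the Pilot and the Refit

**Lemma 5.** *Let $S$ be a uniformly random subset of a fixed set $A\subseteq[n]$. Then*
$$\mathbb E\sum_{i\in A\setminus S}\mathrm{reg}_i(\mathrm{LS}_i(S))\le10d+10M|A\cap C^\star| .$$

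This is a leave-one-out calculation in the style of Forster and Warmuth [7]. For a fixed decision $f$, define its truncated regret by $\Delta_i(f)=g_i+32\kappa\lambda-\mathbb EZ_i(f)$.

**Lemma 6.** *Every decision $f$ satisfies $\Delta_i(f)\ge0$ and*
$$\mathbb Ee^{\lambda Z_i(f)}\le1+\lambda\big(g_i-\tfrac12\Delta_i(f)+\beta\big),\qquad \mathbb Ee^{-\lambda Z_i(f)}\le1-\lambda\big(g_i-2\Delta_i(f)-\beta\big).\tag2$$
*Moreover, Step 1, started from any pool $I$, satisfies*
$$\mathbb E\sum_{i\in I\setminus S_1}\Delta_i(\hat f_i)\le20d+2\beta n+\frac{4v_1\log(n+1)}{\lambda}.\tag3$$

Both lemmas are proved in Appendix A. The true regret of the pilot may still be large, because truncation hides the outliers.

### 4.2 Guarantee for Peeling

**Lemma 7.** *Let $I\subseteq[n]$, let $\max\{1,n/k\}\le K\le n$, and let $\mathcal F=\{G\in\mathcal C|_I:|G|\le K\}$. Then $U=\bigcup\mathcal F$ has at most $v_kK$ elements. It can be partitioned into at most $N$ blocks $J$, each satisfying*
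$$\log\big|\mathcal F|_J\big|\le O(L^3)\,v_kK/|J| .$$

Lemma 7 adapts the decomposition theorem of Brakensiek and Guruswami [3], which rests on Gilmer's entropy method [9, 18]. Their theorem involves $\sup_kv_k$. We need a version that uses only $k$-fold unions.

**Theorem 8.** *Run Step 2 with any independent positive variables $w_i$ such that $\mathbb Ew_i\le1$ for $i\in C^\star$ and $a_i:=1-\mathbb Ew_i^{-1}$ is finite. Then*
$$\mathbb E|I'\cap C^\star|\le 2n/k\qquad\text{and}\qquad\mathbb E\sum_{i\in D}a_i\le O(v_kL^7).$$

The proofs are in Appendix B. The first bound says that little of the rejection region survives. It uses only that the $w_i$ are e-values [10] on $C^\star$. The second says that little gain is lost.

### 4.3 Regret Bound

**Theorem 9.** *For every $n\ge2$ and $k\ge1$, there is a learner using $n-1$ examples such that, on every distribution in $\mathcal P$,*
$$\mathbb E\,\mathrm{Reg}\le O\Big(\sqrt{\frac{\kappa v_kL^7}{n}}+\frac dn+\frac Mk\Big).$$

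The proof is in Appendix C. The regression term $d/n$ does not depend on $M$.

## 5 Consequences

### 5.1 Common Rejector Classes

Theorem 3 gives the following table, up to logarithmic factors and the additive term $d/\varepsilon$.

| Acceptance regions in $\mathbb R^p$ | $v_k$ | $n^\star(\varepsilon)$ |
|---|---|---|
| Halfspaces, $p\ge2$ | $kp$ | $\kappa Mp/\varepsilon^3$ |
| Axis-parallel boxes | $p$ | $\kappa p/\varepsilon^2$ |
| Boxes constraining at most $s$ coordinates | $\min\{ks,p\}$ | $\kappa\min\{Ms/\varepsilon,p\}/\varepsilon^2$ |

Halfspaces and boxes have VC dimensions of the same order, yet their sample complexities differ by a factor of $M/\varepsilon$. For a fixed class, these are the only two behaviors.

**Corollary 10.** *Fix $\kappa$, $M$, $d$ and a class with $v_1<\infty$. The minimax expected regret is $\tilde\Theta(n^{-1/2})$ if $\sup_kv_k<\infty$, and $\tilde\Theta(n^{-1/3})$ otherwise.*

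### 5.2 Higher Moments

The slowdown persists under every moment condition below the fourth.

**Theorem 11.** *Fix $\kappa$, $M$, $d$, $q\in[2,4]$, $B\ge1+\kappa^{1/4}$, and a class with $v_1<\infty$ and $\sup_kv_k=\infty$. Over the distributions in $\mathcal P$ with $\mathbb E[|y|^q\mid x]\le B^q$, the minimax expected regret is $\tilde\Theta(n^{-q/(q+4)})$.*

In these two results, constants may depend on the fixed quantities. The claims of this section are proved in Appendix E.

## 6 Conclusion

We determined the sample complexity of regression with cost-based rejection when the instances that should be rejected have heavy tails. Such tails leave the Bayes pair unchanged, but they force the learner to reject unions of about $M/\varepsilon$ rejection regions. The VC dimension of those unions gives the sample complexity for every class, up to logarithmic factors.

## References

[1] R. Bahadur and L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

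[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[3] J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025. arXiv:2411.03451.

[4] X. Cheng, Y. Cao, H. Wang, H. Wei, B. An and L. Feng. Regression with cost-based rejection. *NeurIPS*, 2023.

[5] C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[6] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

[7] J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.

[8] A. Gangrade, A. Kag and V. Saligrama. Selective classification via one-sided prediction. *AISTATS*, 2021.

[9] J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.

[10] P. Grünwald, R. de Heide and W. Koolen. Safe testing. *JRSS B*, 2024.

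[11] S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.

[12] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 1994.

[13] Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653.

[14] X. Li, S. Liu, C. Sun and H. Wang. When no-rejection learning is consistent for regression with rejection. arXiv:2307.02932.

[15] A. Mao, M. Mohri and Y. Zhong. Regression with multi-expert deferral. *ICML*, 2024.

[16] F. Noskov, A. Fishkov and M. Panov. Selective nonparametric regression via testing. *ACML*, 2023.

[17] H. Reeve, T. Cannings and R. Samworth. Optimal subgroup selection. *Ann. Statist.*, 2023.

[18] W. Sawin. An improved lower bound for the union-closed sets conjecture. arXiv:2211.11504.

[19] A. Zaoui, C. Denis and M. Hebiri. Regression with reject option and application to kNN. *NeurIPS*, 2020.

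## A Proofs for the Pilot and the Refit

### A.1 Proof of Lemma 5

The map $(S,i)\mapsto(S\cup\{i\},i)$ shows that the left side equals
$$\mathbb E\sum_{i\in S}\mathrm{reg}_i(\mathrm{LS}_i(S\setminus\{i\})).$$
Fix $S$, and let $\Pi$ be the projector on $\mathbb R^S$. Since $\operatorname{tr}\Pi\le d$, at most $2d$ indices are rejected, each with regret at most $1$.

Let $e_j=y_j-h^\star(x_j)$ and $Q=\Pi-\operatorname{diag}\Pi$. The projector fixes $h^\star$, so at every other index
$$|\mathrm{LS}_i-h^\star(x_i)|=\frac{|(Qe)_i|}{1-\Pi_{ii}}\le2|(Qe)_i|.$$
We have $\|Q\|\le1$ and $\sum_iQ_{ij}^2\le\Pi_{jj}\le1$. By independence,
$$\mathbb E\|Qe\|^2\le\|\mathbb Ee\|^2+\sum_j\Pi_{jj}\operatorname{Var}(e_j)\le d+M|S\cap C^\star| .$$
A prediction $a$ has regret $(a-h^\star(x_i))^2$ outside $C^\star$, and at most $2(a-h^\star(x_i))^2+2M$ inside. The total is thus at most $2d+8(d+M|S\cap C^\star|)+2M|S\cap C^\star|$. ∎

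### A.2 Proof of Lemma 6

For $f=\bot$, the claims $\Delta_i\ge0$ and (2) are immediate. For a prediction $a$, it suffices to prove them conditionally on $\zeta$, since they are linear in expectations.

Write $V=(a-y)^2=(b+\sigma\xi)^2$, $m=\mathbb EV=b^2+\sigma^2$, $\tau=1/(4\lambda)\ge64\kappa$ and $\bar V=\min\{V,\tau\}$. Then $\mathbb EV^2\le8\kappa m^2$. Apply $\min\{u,\tau\}\ge u-u^2/\tau$ to $u=tV/m$ to get
$$\mathbb E\bar V\ge t-8\kappa t^2/\tau\qquad(0\le t\le m),$$
the case $m=0$ being trivial. Taking $t=\min\{\sigma^2,1\}=1-g$ gives $\Delta\ge0$.

If $m\le4$, then $\mathbb E\bar V^2\le128\kappa$. If $m>4$, taking $t=4$ gives $\mathbb E\bar V\ge2$, and hence
$$\mathbb E\bar V^2\le\tau\,\mathbb E\bar V\le2\tau(\mathbb E\bar V-1)\le2\tau\Delta .$$
Since $Z^2\le1+\bar V^2$, both cases give $\lambda\mathbb EZ^2\le129\kappa\lambda+\Delta/2$. Now (2) follows from $|\lambda Z|\le1/4$ and $e^u\le1+u+u^2$ for $|u|\le1$.

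For (3), condition on $S_1$ and its labels, and let $I_1=I\setminus S_1$. By (2), each variable
$$X_C=\lambda\sum_{i\in S_2}Z_i(f_i^C)-\frac\lambda2\sum_{i\in I_1}\big(g_i-\tfrac12\Delta_i(f_i^C)+\beta\big)$$
satisfies $\mathbb Ee^{X_C}\le1$. Jensen's inequality and Sauer's lemma give $\mathbb E\max_CX_C\le v_1\log(n+1)$.

The score of $\hat f$ is at least that of $f^{C^\star}$. Truncation can only raise a score, so the latter has mean at least $\frac12\sum_{I_1}(g_i-\mathrm{reg}_i(f_i^{C^\star}))$. Therefore
$$\frac\lambda4\,\mathbb E\sum_{I_1}\Delta_i(\hat f_i)\le v_1\log(n+1)+\frac\lambda2\Big(\beta n+\sum_{I_1}\mathrm{reg}_i(f_i^{C^\star})\Big).$$
Rejection has zero regret on $C^\star$. By Lemma 5 with $A=I\setminus C^\star$, the last sum has expectation at most $10d$. ∎

## B Proofs for Peeling

### B.1 Proof of Lemma 7

**Size of $U$.** If $v_k\ge k$, then $|U|\le n\le kK\le v_kK$. Suppose that $v_k<k$, and take a minimal subfamily of $\mathcal F$ covering $U$. Each of its members has a point lying in no other member. Any $v_k+1$ such points would be shattered by $k$-fold unions. So the subfamily has at most $v_k$ members, and $|U|\le v_kK$.

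**An entropy bound.** Let $H$ denote entropy and $\mathsf h$ binary entropy, both in nats, and put $u_*=(3-\sqrt5)/2$. Sawin [18, Theorem 2] proves the following. If $G,G'$ are i.i.d. random subsets of a finite set, each containing every given element with probability at most $u\in(0,u_*]$, then
$$H(G\cup G')\ge H(G)\,\mathsf h(2u-u^2)/\mathsf h(u).$$

Let $G$ be a random member of $\mathcal C|_J$ whose marginals are at most $\theta$, where $1/k\le\theta\le1/3$. The union of $2^t$ independent copies has marginals at most $u_t=1-(1-\theta)^{2^t}$. Take the first $t$ with $u_t>u_*$. Then $u_t\le2u_*-u_*^2=1-u_*$, so $\mathsf h(u_t)>1/2$. Also
$$e^{-\theta2^{t-1}}\ge1-u_*>e^{-1/2},$$
so $2^t<1/\theta\le k$. By Sauer's lemma, the union has entropy at most $v_k\log(n+1)$. Applying Sawin's inequality $t$ times, with telescoping ratios, gives
$$H(G)\le H_\theta:=2\theta\log(e/\theta)\,v_k\log(n+1).\tag4$$

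**Finding one block.** We show that every $U'\subseteq U$ of size $m\ge1$ contains a set $J$ with $|J|\ge m/2$ and $\log|\mathcal F|_J|\le O(L^3)v_kK/m$. Repeating this on the remainder proves the lemma.

Put $\Lambda=K\log(2n+2)$ and $\theta=4\Lambda/m$, so that $\theta\ge\max\{1/k,1/n\}$. If $\theta>1/3$, take $J=U'$, since $\log|\mathcal F|\le3\theta v_k\log(n+1)$.

Otherwise, start with $J=U'$ and $\mathcal F'=\mathcal F$, and track
$$\Psi=\sum_{G\in\mathcal F'}2^{|G\cap J|}.$$
Initially $\Psi\le(n+1)^K2^K=e^\Lambda$, and $\Psi\ge1$ while $\mathcal F'\ne\emptyset$. As long as $\mathcal F'\neq\emptyset$, consider a random $G\in\mathcal F'$ with probabilities proportional to $2^{|G\cap J|}$, and perform one of two operations.

- If some $i\in J$ has $\Pr(i\in G)>\theta$, delete $i$ from $J$. This multiplies $\Psi$ by at most $1-\theta/2$.
- Otherwise $H(G\cap J)\le H_\theta$ by (4). By Markov's inequality, the traces of probability at least $e^{-2H_\theta}$ carry at least half the probability. Remove from $\mathcal F'$ all sets having one of these at most $e^{2H_\theta}$ traces. This at least halves $\Psi$.

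The first operation occurs at most $2\Lambda/\theta=m/2$ times, and the second at most $1+2\Lambda$ times. Shrinking $J$ cannot separate equal traces, so at the end
$$\log\big|\mathcal F|_J\big|\le2H_\theta+\log(1+2\Lambda)=O(L^3)\,v_kK/m .$$
The last step uses $m\le v_kK$ to absorb the second term. ∎

### B.2 Proof of Theorem 8

Condition on everything that precedes a round. The variables $w_i$ in the pool are unread, so they remain independent with their original laws. Fix a block $J$.

**What survives.** Suppose that $|C^\star\cap I|\le K$ at the start of the round. Then $C^\star\cap I\in\mathcal F$, and so $G^\star=C^\star\cap J$ belongs to $\mathcal F|_J$. Call a word $\omega$ *bad* if $|G^\star\setminus D(\omega)|>K/(2N)$.

Appending $G^\star$ to a bad word gives a word $\omega G^\star$, and this map is injective. Moreover,
$$W(\omega)=\eta\,W(\omega G^\star)\prod_{i\in(S\cap G^\star)\setminus D(\omega)}w_i .$$
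Condition also on $S$ and on all $w_i$ with $i\notin G^\star$. This fixes every $W(\omega G^\star)$, while the product has mean at most $1$. If bad words exist, the probability of drawing one is therefore at most
$$\mathbb E\,\frac{\sum_{\omega\text{ bad}}W(\omega)}{\sum_{\omega\text{ bad}}W(\omega G^\star)}\le\eta .$$

The blocks cover $C^\star\cap I$. If no block draws a bad word, at most $K/2$ elements of $C^\star$ stay in the pool, which is the hypothesis for the next round. There are at most $N$ rounds, each with at most $N$ blocks. Except with probability $N^2\eta=1/k$, we thus have $|I'\cap C^\star|<\max\{1,n/k\}$, and hence $|I'\cap C^\star|\le n/k$. This proves the first bound.

**What is lost.** This part needs no hypothesis on $C^\star$. The probability of drawing a given word $\omega$ is at most
$$\mathbb E\frac{W(\omega)}{W(\emptyset)}=\eta^{-|\omega|}\prod_{i\in D(\omega)}\Big(1-\frac{a_i}{2N}\Big)\le\eta^{-|\omega|}\exp\Big(-\frac1{2N}\sum_{i\in D(\omega)}a_i\Big).$$
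Words have length at most $2N|J|/K$. By Jensen's inequality, the drawn word $\hat\omega$ satisfies
$$\frac1{2N}\,\mathbb E\sum_{i\in D(\hat\omega)}a_i\le\log\sum_\omega\eta^{-|\omega|}\le\frac{2N|J|}K\log\frac{2\big|\mathcal F|_J\big|}{\eta}=O(v_kL^4).$$
The last step uses both parts of Lemma 7. The rejected sets of different blocks and rounds are disjoint, and there are at most $N^2$ of them. Summing proves the second bound. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 9

Take $\lambda=\sqrt{v_kL^7/(\kappa n)}$. If $\lambda>1/(256\kappa)$, reject everything. The regret is then at most $1<256\kappa\lambda$, as required.

Otherwise, condition on the instances and on Step 1. For $i\in C^\star$ we have $g_i=0$, so (2) gives $\mathbb Ew_i\le1$. Since $e^{-\lambda Z_i}\le2$, (2) also gives
$$a_i\ge\lambda\big(g_i-2\Delta_i(\hat f_i)-3\beta\big).$$
Apply Theorem 8, and then average over Step 1 using (3):
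$$\mathbb E\sum_{i\in D}g_i=O\big(d+\kappa\lambda n+v_kL^7/\lambda\big).\tag5$$
The labels in $I'$ are unread. By Lemma 5 and Theorem 8, the decisions of Step 3 have expected total regret at most $10d+20Mn/k$.

Every silent index lies in $D$ or in $I'\setminus S_3$. The training instances and the query are i.i.d., so
$$\mathbb E\,\mathrm{Reg}=\frac1n\sum_i\mathbb E[\mathrm{reg}_i\mid i\text{ silent}]\le\frac{16}n\,\mathbb E\sum_{i\text{ silent}}\mathrm{reg}_i .$$
Substituting the two bounds proves the theorem. ∎

### C.2 Proof of the Upper Bound in Theorem 3

Apply Theorem 9 with a large constant multiple of $\lceil M/\varepsilon\rceil$ in place of $k$. By (1), this changes $v_k$ by at most a constant factor. Solving for $n$ gives the stated bound.

For high probability, run the learner on $m=O(\log(2/\delta))$ independent samples, with expected regret $\varepsilon/256$ each. Reject $x$ if at least half of the runs do, and otherwise predict a median of the predictions made. At every $x$, at least $m/4$ runs have conditional regret at least that of this decision.

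Call a run good if its regret is at most $\varepsilon/8$. By the inequalities of Markov and Hoeffding, all but $m/8$ runs are good with probability at least $1-\delta$. On this event, the combined conditional regret is at most $8/m$ times the sum over the good runs. Its integral is at most $\varepsilon$. ∎

## D Proofs of the Lower Bounds

### D.1 Hiding Outliers in a Union

Let $x$ be uniform on a set $X$ of $v$ points, let $h^\star=0$, and let $0<\gamma\le1/2$. For $T\subseteq X$, set $\sigma^2=1$ on $T$ and $\sigma^2=1-\gamma$ elsewhere. Under $P_T$, the label takes each of the values $\pm\sqrt{\kappa/2}$ with probability $\sigma^2/\kappa$, and is $0$ otherwise. Its variance is $\sigma^2$ and its kurtosis is $\kappa/(2\sigma^2)\le\kappa$.

Suppose that $T=C_1\cup\dots\cup C_k$ with $C_t\in\mathcal C|_X$. Define $P_{T,t}$ by adding, on $C_t$ only, an independent $\zeta$ that takes each of the values $\pm\sqrt{\alpha/\rho}$ with probability $\rho/2$ and is $0$ otherwise. If $\alpha\le M-1$, then $P_{T,t}\in\mathcal P$, with rejection region $C_t$. Samples of size $n$ from $P_T$ and $P_{T,t}$ have total variation distance at most
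$$\delta_0=n\rho\max_t|C_t|/v.$$

Let $\hat R\subseteq X$ be the set that a learner rejects. Under $P_{T,t}$, rejecting a point outside $T$ has conditional regret $\gamma$. Accepting a point of $C_t$ has conditional regret at least $\alpha$. Every point of $T$ lies in some $C_t$. Averaging over $t$, and changing measure for each point separately, we obtain
$$\frac1k\sum_t\mathbb E_{T,t}\mathrm{Reg}\ge\min\Big\{\gamma,\frac\alpha k\Big\}\Big(\frac{\mathbb E_T|\hat R\triangle T|}v-\delta_0\Big).\tag6$$

Adding one point to $T$ changes the probability of a nonzero label there from $2(1-\gamma)/\kappa$ to $2/\kappa\le2/3$. Bounding by the $\chi^2$ divergence, the Kullback–Leibler divergence between the two samples is at most $6n\gamma^2/(\kappa v)$. If $n\le\kappa v/(12\gamma^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Then $\mathbb E|\hat R\triangle T|\ge v/4$ for a uniformly random $T$.

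Suppose now that every $T\subseteq X$ has a representation as above with $\delta_0\le1/8$, and that $n\le\kappa v/(12\gamma^2)$. Then (6) gives
$$\sup_{T,t}\mathbb E_{T,t}\mathrm{Reg}\ge\tfrac18\min\{\gamma,\alpha/k\}.\tag7$$

### D.2 Proof of the Lower Bound in Theorem 3

Take $\gamma=16\varepsilon$, $\alpha=M-1$, $\rho=1/(8n)$ and $k_0=\lfloor\alpha/\gamma\rfloor$. Apply (7) to a set shattered by $k_0$-fold unions. The worst-case expected regret is at least $2\varepsilon$ whenever $n\le\kappa v_{k_0}/(12\gamma^2)$. Since $64k_0\ge k$, (1) gives $v_{k_0}=\Omega(v_k)$. This proves the first term.

For the second term, let $x$ be uniform on $d$ points on which $\mathcal H$ restricts to $\mathbb R^d$. Let $r^\star$ accept everything, let the noise be $\mathcal N(0,1/2)$, and give the $d$ means independent $\mathcal N(0,1/2)$ priors. At a point observed $n_i$ times, rejection has regret $1/2$, and any prediction has posterior expected regret at least $1/(2n_i+2)$. By Jensen's inequality, the expected regret is at least $d/(2n+2d)$. Hence $n^\star(\varepsilon)\ge d/(4\varepsilon)$. ∎

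### D.3 Proof of Proposition 4

Let $X$ consist of the consecutive corners $x_1,\dots,x_4$ of a square, and let $T=\{x_1\}\cup\{x_3\}$. An affine $r$ satisfies $r(x_1)+r(x_3)=r(x_2)+r(x_4)$, so it cannot reject exactly $T$. Thus $|\hat R\triangle T|\ge1$ always. Apply (6) with $v=4$, $k=2$, $\gamma=1/2$ and $\alpha=1$, and let $\rho\to0$. ∎

## E Proofs of the Consequences

### E.1 The Table and Corollary 10

For halfspaces, the upper bound on $v_k$ follows from (1). For the lower bound, take points on the curve $(t,t^2,\dots,t^p)$. The rejector $\prod_j(t-t_j)^2$ rejects exactly any chosen set of at most $\lfloor p/2\rfloor$ of them, so $v_k\ge k\lfloor p/2\rfloor$.

Boxes are closed under intersection, so they have $v_k=2p$. Boxes constraining at most $s$ coordinates have $v_k\le2p$ as well. They have at most $(p(m+1)^2)^s$ traces on $m$ points, which gives $v_k=\tilde O(ks)$. Their $k$-fold intersections shatter $\min\{ks,p\}$ unit vectors.

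For the corollary, suppose that $\sup_kv_k=\infty$. On a set shattered by unions, every singleton is a trace of $\mathcal C$. Hence, for each $k$, there are $k$ points whose singletons are all traces, and $v_k\ge k$. Together with (1), this gives $v_k=\tilde\Theta(k)$. Both cases now follow from Theorem 3. ∎

### E.2 Proof of Theorem 11

Put $k=\lceil n^{(4-q)/(q+4)}\rceil$ and $\varepsilon_n=n^{-q/(q+4)}$.

**Lower bound.** Take $v=k$ points whose singletons are traces, and write each $T$ as a union of singletons and empty sets. Set
$$\gamma=\tfrac12\sqrt{k/n},\qquad\rho=k/(8n),\qquad\alpha=\rho^{1-2/q}.$$
Then $\alpha\le1$, $\delta_0\le1/8$ and $n\le\kappa v/(12\gamma^2)$. Also $\mathbb E[|\zeta|^q\mid x]\le1$, so the moment condition holds by Minkowski's inequality. Both $\gamma$ and $\alpha/k$ have order $\varepsilon_n$, so (7) gives the bound.

**Upper bound.** Run Steps 1 and 2 with $\lambda=\varepsilon_n/(256\kappa)$. Replace Step 3 by a second run of Step 1 on $I'$, with $\lambda'=\lambda/k$ and with predictions clipped to $[-B,B]$, and output its decisions. Outside $C^\star$ we have $|h^\star|\le B$, so clipping does not increase the regret of $f^{C^\star}$, and (3) still holds.

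Let $\Delta'$ be the truncated regret for $\lambda'$, and put $\tau'=1/(4\lambda')$. Rejection has regret at most $\Delta_i'(\bot)$, and a clipped prediction satisfies
$$\mathrm{reg}_i(a)\le\Delta'_i(a)+\mathbb E\big((a-y_i)^2-\tau'\big)_+ .$$
The last term is $O(\lambda')$ outside $C^\star$, by the fourth moment bound. It is $O((\lambda')^{q/2-1})$ inside $C^\star$, by the $q$-th moment bound.

An index is now silent with probability at least $1/32$. Combining (1), (3), (5) and $\mathbb E|I'\cap C^\star|\le2n/k$ as in Appendix C.1 gives
$$\mathbb E\,\mathrm{Reg}=\tilde O\Big(\lambda+\frac k{n\lambda}+\frac1k\Big(\frac\lambda k\Big)^{q/2-1}\Big).$$
Each of the three terms has order $\varepsilon_n$. ∎

## F Limitations

Our results are information-theoretic, and we report no experiments. The method enumerates traces and words, so it is not computationally efficient, and its tuning uses $\kappa$, $M$ and $v_k$. We have not optimized the logarithmic gap in Theorem 3. The rejector class is arbitrary, but the regressors form a finite-dimensional linear space, and we assume that $\mathcal H\times\mathcal R$ contains a Bayes optimal pair.
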